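# Common Knowledge in Knowledge-Based Programs over Arithmetic: First-Order or Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli, Boureanu, Malvone and Rajaona reduce the verification of loop-free knowledge-based programs to first-order validity. We determine when this reduction extends to common knowledge over linear integer, linear real and polynomial real arithmetic. Fix a set $\Gamma$ of definable relations that contains the linear inequalities. Build preconditions, assignments, tests and announcements from $\Gamma$ by conjunction and existential quantification, and allow epistemic possibility in tests and announcements. If every relation in $\Gamma$ satisfies a decidable geometric condition, which we call tameness, then common knowledge translates effectively into first-order logic. Otherwise verification is undecidable, already for two agents and one common-knowledge operator. The tame case includes all loop-free linear programs that branch publicly on comparisons. We also classify termination for loops that repeatedly announce that agents do not know the values of linear terms. For arbitrarily many agents, it is decidable over the reals exactly when $\Gamma$ is tame, and over the integers exactly when $\Gamma$ consists of projections of integer polyhedra.

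## 1 Introduction & Preliminaries

When a program computes with integers or reals, its agents consider infinitely many states possible, and their knowledge has to be checked symbolically. This paper asks how far first-order logic can go as the symbolic language.

**Program-Epistemic Logics.** Gorogiannis et al. [12] model knowledge by letting each agent observe some of the program variables, and they reduce epistemic verification to SMT solving. Belardinelli et al. [3] extend this approach to nested knowledge, tests on knowledge and perfect recall. Their translation works over any data domain, because $K_a$ is a quantifier over the variables hidden from $a$.

**Fixed Points of Knowledge.** Two central constructs lie outside that translation. One is *common knowledge*, which is needed for simultaneous coordination [13]. The other is the *loop of announcements*, as in the muddy children puzzle, where agents repeat "I don't know" until one of them does.

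Both are fixed points. On an infinite model their approximations need not stabilise, and a transitive closure of an arithmetic relation can encode the halting problem. So the question is which programs keep these constructs first-order.

**Our Work.** We answer this question for three standard arithmetic theories, in terms of the relations that programs may test. The answer depends on a feature of the semantics in [3]: choices are resolved in public. Each branch of a program therefore has its own epistemic model, described by a *conjunction* of tests.

We call a relation *tame* when, roughly, a direction of movement that is available at one of its points is available at all of them. Conjunction and projection preserve tameness, and common knowledge is definable on every tame model. Conversely, a single relation that is not tame lets a program make hidden case distinctions, and these suffice for undecidability.

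**Contributions.** Let $\Gamma$ be any set of definable relations that contains the linear inequalities. Preconditions, tests and announcements are built from $\Gamma$ as specified in Section 3.

1. We define tameness and show that it is decidable (Section 3).
2. If $\Gamma$ is tame, we translate the logic of loop-free programs with common knowledge into first-order logic. For every other $\Gamma$ we prove verification undecidable (Section 4).
3. We determine the $\Gamma$ for which termination of ignorance loops is decidable, with the number of agents part of the input. In those cases the terminating states are effectively definable (Section 5).

Section 6 gives two examples. We prove no complexity bounds and report no implementation.

**Standard Facts.** A subset of $\mathbb Z^d$ is Presburger definable iff it is a Boolean combination of linear inequalities and congruences, iff it is a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_h$. The conversions are effective [11]. The vectors $p_i$ are called *periods*.

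By Dickson's lemma, every infinite sequence in $\mathbb N^h$ has terms $m_n\le m_{n'}$ with $n<n'$. By Gordan's lemma, the elements of a subgroup of $\mathbb Z^d$ that satisfy finitely many integer inequalities $\ell(x)\ge0$ form a finitely generated monoid. Over the reals we use quantifier elimination and effective cylindrical cell decomposition [2, 8].

## 2 Logical Languages $\mathcal L_{FO}$ and $\mathcal L_{CK}$

### 2.1 Syntax

**Data.** We work over one of three structures, each with a decidable theory:
$$\mathsf{LIA}=(\mathbb Z,+,<,0,1),\qquad \mathsf{LRA}=(\mathbb R,+,<,0,1),\qquad \mathsf{NRA}=(\mathbb R,+,\cdot,<,0,1).$$
We write $\mathsf D$ for the domain and $\mathcal L_{FO}$ for the first-order language. *Definable* means definable without parameters.

The *scalars* of these structures are the integers, the rationals and the real algebraic numbers, respectively. Every nonempty definable set has a point with scalar coordinates. A *linear inequality* is a condition $\ell(x)\ge c$ with scalar coefficients. A *polyhedron* is a subset of $\mathsf D^d$ given by a finite conjunction of linear inequalities.

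**Agents and variables.** As in [3], a variable $x_G$ carries the group $G\subseteq Ag$ of agents that observe it. The group may be empty.

**Definition 1.** The formulas of $\mathcal L_{CK}$ are
$$\alpha::=\pi\mid\neg\alpha\mid\alpha\wedge\alpha\mid K_a\alpha\mid C_H\alpha\mid[\alpha]\alpha\mid\forall x_G\cdot\alpha,$$
where $\pi\in\mathcal L_{FO}$ and $\emptyset\ne H\subseteq Ag$.

We write $\hat K_a$ for $\neg K_a\neg$. The formula $\mathrm{Kv}_a\,e$, read "$a$ knows the value of $e$", abbreviates $\exists v_{Ag}\cdot K_a(v=e)$.

### 2.2 Semantics

An *epistemic model* is a set $W\subseteq\mathsf D^V$ of states over a finite set $V$ of variables. We identify $\mathsf D^V$ with $\mathsf D^d$. Let $U_a$ be the set of vectors that vanish on the variables observed by $a$. For $s,t\in W$, put $s\approx_a t$ iff $t-s\in U_a$. Let $\theta_H$ be the equivalence on $W$ generated by the relations $\approx_a$ with $a\in H$.

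**Definition 2.** First-order formulas are evaluated at the current state, and the connectives are classical. The other clauses are as follows, with bound variables chosen outside $V$.

- $(W,s)\models K_a\alpha$ iff $(W,t)\models\alpha$ whenever $s\approx_at$.
- $(W,s)\models C_H\alpha$ iff $(W,t)\models\alpha$ whenever $s\mathrel{\theta_H}t$.
- $(W,s)\models[\beta]\alpha$ iff $s\notin W_{|\beta}$ or $(W_{|\beta},s)\models\alpha$, where $W_{|\beta}=\{t\in W\mid(W,t)\models\beta\}$.
- $(W,s)\models\forall x_G\cdot\alpha$ iff $(W\times\mathsf D,(s,c))\models\alpha$ for all $c\in\mathsf D$, the new coordinate being $x_G$.

We write $W\models\alpha$ when $\alpha$ holds at every state of $W$, and $[\![\phi]\!]$ for the model defined by $\phi\in\mathcal L_{FO}$.

## 3 Programming Language and Test Languages

**Programs.** We use the programs of [3]:
$$P::=\beta?\mid x_G:=e\mid\mathbf{new}\ k_G\cdot P\mid P;P\mid P\sqcup P.$$
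Here $e$ denotes a definable function. We take the weakest-precondition equations of [3] as the definition of the program modality, unfolding inner modalities first:
$$\begin{aligned}
\square_{\beta?}\alpha&=[\beta]\alpha, &\square_{x_G:=e}\,\alpha&=\forall k_G\cdot[k_G=e]\,\alpha[x_G\backslash k_G],\\
\square_{P;Q}\alpha&=\square_P\square_Q\alpha, &\square_{\mathbf{new}\,k_G\cdot P}\,\alpha&=\forall k_G\cdot\square_P\alpha,\\
\square_{P\sqcup Q}\alpha&=\square_P\alpha\wedge\square_Q\alpha.
\end{aligned}$$
Old values remain in the model, so agents have perfect recall. The last equation expresses that choice is public: no chain of indistinguishable states leads from one branch to the other. A conditional is the program $(\beta?;P)\sqcup(\neg\beta?;Q)$.

**Test languages.** A *test language* is a set $\Gamma$ of definable relations containing all linear inequalities. Its relations are presented to algorithms by defining formulas. A first-order formula is *primitive positive* (pp) over $\Gamma$ if it is built from atoms $R(\bar x)$, $R\in\Gamma$, by $\wedge$ and $\exists$.

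**Definition 3.** The *$\Gamma$-tests* are
$$\beta::=R(\bar x)\mid\beta\wedge\beta\mid\exists x_G\cdot\beta\mid\hat K_a\beta\qquad(R\in\Gamma).$$
A formula is a *$\Gamma$-formula* if, after unfolding programs, $\beta$ is a $\Gamma$-test in each subformula $[\beta]\alpha$ where $\alpha$ contains a common-knowledge operator. The problem $\mathrm{Ver}(\Gamma)$ asks whether $[\![\phi]\!]\models\alpha$, given a pp-formula $\phi$ over $\Gamma$ and a $\Gamma$-formula $\alpha$.

An assignment is allowed whenever $k=e$ can be written as a pp-formula. If $\Gamma$ contains the strict linear inequalities, then ignorance of a linear term is a $\Gamma$-test, because
$$\neg\mathrm{Kv}_a\,e\ \equiv\ \exists v_{Ag}\cdot\big(\hat K_a(e<v)\wedge\hat K_a(e\ge v)\big).$$
Outside announcements there is no restriction on atoms, negation, quantifiers or nesting.

**Tame relations.** The following condition governs our classification.

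**Definition 4.**
- A set $R\subseteq\mathbb Z^d$ is *tame* if, whenever $R$ contains a ray $p+\mathbb Nv$, every $q\in R$ has some $n\ge1$ with $q+nv\in R$.
- A set $R\subseteq\mathbb R^d$ is *tame* if, for all $p,q\in R$, we have $q+\varepsilon(p-q)\in R$ for all sufficiently small $\varepsilon>0$.

A test language is tame if all its relations are.

*Example 1.* Over $\mathbb Z$, polyhedra, finite sets and Boolean combinations of congruences are tame. So is $\ell_1\ne c_1\vee\dots\vee\ell_k\ne c_k$, since a line through a point outside an affine subspace meets that subspace at most once.

Over $\mathbb R$, all convex sets and all open sets are tame, while $\{0,1\}$ and $y=x^2$ are not.

The relation $x\ge0\vee y\ge0$ is tame in neither domain. Take $q=(-1,0)$, with $p=(0,0)$ and $v=(0,-1)$ over $\mathbb Z$, and with $p=(0,-1)$ over $\mathbb R$.

**Limit sets.** Let $R\subseteq\mathbb Z^d$ be definable. Write it as a Boolean combination of congruences modulo $M$ and atoms $\ell_i(x)\ge c$, where $1\le i\le r$ and $|c|\le c_0$.

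For $\sigma\in\{-1,0,1\}^r$, define $R_\sigma$ by replacing every atom on $\ell_i$ with *true* if $\sigma_i=1$ and with *false* if $\sigma_i=-1$. The set $R_\sigma$ is invariant under translation by the group
$$L_\sigma=\{u\in M\mathbb Z^d\mid \ell_i(u)=0\text{ whenever }\sigma_i=0\}.$$
Call $x$ *$\sigma$-far* if $\sigma_i\ell_i(x)>c_0$ whenever $\sigma_i\ne0$. The sets $R$ and $R_\sigma$ agree on $\sigma$-far points. Call $\sigma$ *realised* if $R_\sigma\neq\emptyset$ and $\sigma$ is the sign vector $(\operatorname{sgn}\ell_i(v))_i$ of some $v\in\mathbb Z^d$.

**Lemma 1.** *For definable $R\subseteq\mathbb Z^d$, the following are equivalent.*

*(a) $R$ is tame.*

*(b) $R\subseteq R_\sigma$ for every realised $\sigma$.*

*(c) If $R$ contains a ray $p+\mathbb Nv$ and $q\in R$, then $q+nMv\in R$ for all large $n$.*

*Proof.* Suppose $v$ has sign vector $\sigma$. Then $Mv\in L_\sigma$, and $x+nMv$ is $\sigma$-far for large $n$. So for each $x$ and all large $n$,
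$$x+nMv\in R\iff x\in R_\sigma.\tag{1}$$
Assume (a), and let $\sigma$ be realised with vector $v$. Since $R_\sigma\ne\emptyset$, (1) gives a ray in $R$ with direction $Mv$. Applying tameness repeatedly, each $q\in R$ has $q+nMv\in R$ for infinitely many $n$. Thus $q\in R_\sigma$, which proves (b).

Assume (b), and let $p+\mathbb Nv\subseteq R$. By (1), $p\in R_\sigma$ for the sign vector $\sigma$ of $v$, so $\sigma$ is realised. Hence $q\in R_\sigma$, and (1) gives (c). Clearly (c) implies (a). ∎

Condition (b) is decidable. Over $\mathbb R$, tameness of a definable set is a sentence of $\mathsf{NRA}$. So *tameness is decidable in all three structures.*

**Lemma 2.** *Tameness is preserved by intersections, preimages under linear maps and projections. This holds for definable sets over $\mathbb Z$ and for arbitrary sets over $\mathbb R$. In particular, pp-formulas over a tame language define tame sets.*

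*Proof.* Over $\mathbb R$ all three claims are immediate from the definition. Over $\mathbb Z$ the claim for preimages is immediate, and the claim for intersections follows from Lemma 1(c) with a common modulus.

Suppose that a projection $R'$ of $R$ contains $p'+\mathbb Nv'$, and let $q'\in R'$. One of the linear sets $b+P\mathbb N^h$ making up $R$ contains, for infinitely many $n$, a point $b+Pm_n$ above $p'+nv'$. Choose $n<n'$ with $m_n\le m_{n'}$. Then $R$ contains a ray with direction $v=P(m_{n'}-m_n)$, and $v$ projects to $(n'-n)v'$. Lift $q'$ to $q\in R$, take $k\ge1$ with $q+kv\in R$, and project. ∎

**Lemma 3.** *Suppose $\Gamma$ is not tame. Over $\mathbb Z$, every finite union of polyhedra is pp-definable over $\Gamma$. Over $\mathbb R$, every finite union of bounded polyhedra is.*

*Proof.* It suffices to pp-define the conditions "$b\in\{0,1\}$, and $\ell(x)\ge c$ if $b=0$". We can then attach one bit to each of the $m$ polyhedra and require the sum of the bits to be at most $m-1$. Let $R\in\Gamma$ be a relation that is not tame.

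*Case $\mathbb Z$.* There are $p,q,v$ with $p+\mathbb Nv\subseteq R$, $q\in R$, and $q+nv\notin R$ for all $n\ge1$. The formula
$$0\le b\le1\ \wedge\ z\ge0\ \wedge\ R\big(q+b(p-q)+zv\big)$$
forces $z=0$ when $b=0$ and allows every $z\geq0$ when $b=1$. Conjoin $\ell(x)+z\ge c$ and quantify $z$ existentially.

*Case $\mathbb R$.* The set of pairs $(p,q)$ that violate tameness is definable. This is clear in $\mathsf{NRA}$. In $\mathsf{LRA}$, an atom $\ell\ge c$ holds at $q+\varepsilon(p-q)$ for small $\varepsilon$ iff $\ell(q)>c$, or $\ell(q)=c\le\ell(p)$. So there is a violating pair with scalar coordinates.

The set $S=\{\varepsilon\in[0,1]\mid q+\varepsilon(p-q)\in R\}$ is pp-definable and contains $0$ and $1$. It is a finite union of points and intervals, so $0$ is isolated in it. Put $\mu=\inf(S\setminus\{0\})>0$ and choose a scalar $u\in S$ with $\mu\le u<2\mu$. Two nonzero elements of $S$ cannot sum to $u$. Hence $S(ub)\wedge S(u-ub)$ defines $b\in\{0,1\}$. Confine $x$ to a box containing all the polyhedra, and use $\ell(x)+Nb\ge c$ with $N$ large. ∎

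## 4 Translating $\mathcal L_{CK}$ to $\mathcal L_{FO}$

We must define $\theta_H$ on a tame model. In both domains we first find a definable relation that captures enough of $\theta_H$ for the following elementary lemma to apply. Powers of relations denote repeated composition.

**Lemma 4.** *Let $E$ be a reflexive symmetric relation with transitive closure $\theta$, and let $T$ be symmetric with $E\subseteq T\subseteq\theta$. If among any $N+1$ points of a $\theta$-class some two are $T$-related, then $\theta=T^{2N}$.*

*Proof.* Take a shortest $T$-path between two equivalent points. If its length were at least $2N$, its points at positions $0,2,\dots,2N$ would be pairwise unrelated. ∎

### 4.1 Common Knowledge over the Integers

**Proposition 1.** *Let $W\subseteq\mathbb Z^d$ be definable and tame, and let $U\subseteq\mathbb Z^d$ be definable with $0\in U=-U$. The transitive closure $\theta$ of $E=\{(s,t)\in W^2\mid t-s\in U\}$ is effectively definable.*

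Taking $U=\bigcup_{a\in H}U_a$ gives $\theta=\theta_H$.

*Proof.* A *pattern* is a sequence $\rho=(u_0,\dots,u_m)$ with $u_0=0$ and all $u_{i+1}-u_i\in U$. Its *displacement* is $u_m$. It *fits* a set $X$ at $x$ if every $x+u_i$ lies in $X$. Repeating a fixed pattern gives the definable relation
$$A_\rho=\{(x,x+nu_m)\mid x\in W,\ n\ge0,\ \rho\text{ fits }W\text{ at }x+ju_m\text{ for }0\le j<n\}.$$
Enumerate all patterns as $\rho_1,\rho_2,\dots$, and for $k\ge1$ put
$$T_k=\Big(E\cup\bigcup_{j\le k}\big(A_{\rho_j}\cup A_{\rho_j}^{-1}\big)\Big)^k.$$
These relations are definable, symmetric and increasing, and $E\subseteq T_k\subseteq\theta$. The algorithm returns the first $T_k$ with $T_k\circ E\subseteq T_k$. This condition is decidable, and it holds exactly when $T_k=\theta$. It remains to prove that such a $k$ exists.

We use the notation for limit sets with $R=W$. A sequence $(s_n)$ in $W$ has *type* $\sigma$ if its terms are congruent modulo $M$, the value $\ell_i(s_n)$ is constant when $\sigma_i=0$, and $\sigma_i\ell_i(s_n)\to\infty$ when $\sigma_i\neq0$. Every sequence in $W$ has a subsequence with a type.

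If $(s_n)$ has type $\sigma$, then for large $n$ we have $s_n\in W_\sigma$ and $s_n-s_0$ has sign vector $\sigma$. So $\sigma$ is realised, and Lemma 1 gives
$$W\subseteq W_\sigma.\tag{2}$$

*Claim. If $(s_n)$ and $(t_n)$ have the same type $\sigma$ and $s_n\mathrel\theta t_n$ for all $n$, then there is a $k$ with $s_n\mathrel{T_k}t_n$ for all large $n$.*

Consider the graph on $W_\sigma$ that joins two points when their difference is in $U$. Translations by $L_\sigma$ are automorphisms of this graph. By (2), points related by $\theta$ lie in the same component. Let $Y$ be the component of $s_0$ and $t_0$, and let
$$\Lambda=\{\lambda\in L_\sigma\mid Y+\lambda=Y\}.$$
This is a group. Both $s_n-s_0$ and $t_n-t_0$ belong to $L_\sigma$. The common component of $s_n$ and $t_n$ is therefore $Y+(s_n-s_0)=Y+(t_n-t_0)$. It follows that
$$\lambda_n=(t_n-t_0)-(s_n-s_0)\in\Lambda.$$

For each $\eta\in\{-1,1\}^r$, the monoid $\{\lambda\in\Lambda\mid\eta_i\ell_i(\lambda)\ge0\text{ for all }i\}$ is finitely generated. Let $g_1,\dots,g_h$ list generators for all these monoids. Since $t_0+g_j\in Y$, some pattern $\kappa_j$ with displacement $g_j$ fits $W_\sigma$ at $t_0$. It then fits $W_\sigma$ at every point of $t_0+L_\sigma$. Likewise, some pattern $\kappa_0$ with displacement $t_0-s_0$ fits $W_\sigma$ at every $s_n$.

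Write $\lambda_n=\sum_j m_jg_j$ with $m_j\in\mathbb N$, using the generators of only one of the monoids. Starting from $s_n$, follow $\kappa_0$ once, which leads into $t_0+L_\sigma$. Then follow $\kappa_1$ exactly $m_1$ times, $\kappa_2$ exactly $m_2$ times, and so on. This walk stays in $W_\sigma$ and ends at $t_n$.

After $\kappa_0$, each $\ell_i$ is monotone along the endpoints of the successive patterns. So there is a constant $B$, independent of $n$, such that every point $x$ of the walk satisfies
$$\sigma_i\ell_i(x)\ \ge\ \min\big(\sigma_i\ell_i(s_n),\,\sigma_i\ell_i(t_n)\big)-B\qquad\text{for all }i.$$
For large $n$ the whole walk is $\sigma$-far, so it lies in $W$. Then $(s_n,t_n)$ belongs to the composition of the fixed relations $A_{\kappa_0},\dots,A_{\kappa_h}$. This proves the claim.

Let $N=3^r$. Suppose that for every $n$ some $\theta$-class has $N+1$ points, no two of them $T_n$-related. These points form $N+1$ sequences. Pass to a subsequence of indices on which each has a type. Two of the sequences have the same type, which contradicts the claim.

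So some $T_k$ satisfies the hypothesis of Lemma 4, and $\theta=T_k^{2N}\subseteq T_{2Nk}$. ∎

### 4.2 Common Knowledge over the Reals

**Proposition 2.** *Let $W\subseteq\mathbb R^d$ be tame and definable in $\mathsf{LRA}$ or $\mathsf{NRA}$. Then $\theta_H$ is effectively definable in the same structure.*

*Proof.* Let $E$ be the union, and $F$ the composition in some fixed order, of the relations $\approx_a$ for $a\in H$. For $s\in W$, let $B_n(s)=\{t\mid s\mathrel{F^n}t\}$, and let $A_n(s)$ be its affine hull. The set $B_n(s)$ is semialgebraic. It is tame by Lemma 2, since singletons and subspaces are tame.

*Step 1: $B_n(s)$ has nonempty interior in $A_n(s)$.* Choose $p\in B_n(s)$ near which $B_n(s)$ is a $C^1$ manifold. For every $t\in B_n(s)$, the points $p+\varepsilon(t-p)$ lie in $B_n(s)$ for small $\varepsilon>0$. So $t-p$ is tangent to the manifold at $p$. Hence $A_n(s)$ has the same dimension as the manifold, which is therefore open in it.

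*Step 2: $A_d(s)$ is the affine hull of the class of $s$.* The hulls increase with $n$, so $A_n(s)=A_{n+1}(s)$ for some $n\le d$. Call this space $A$, and take $p$ in the interior of $B_n(s)$ relative to $A$.

Let $t\in W\cap A$ and $t\approx_at'$ with $a\in H$. For small $\varepsilon>0$, we have $p+\varepsilon(t-p)\in B_n(s)$ by the choice of $p$, and $p+\varepsilon(t'-p)\in W$ by tameness. These two points differ by $\varepsilon(t'-t)\in U_a$. So the second lies in $B_{n+1}(s)\subseteq A$, and thus $t'\in A$. Therefore $A$ contains the entire class of $s$.

Write $A(s)=A_d(s)$, and let $O(s)$ be the interior of $W\cap A(s)$ relative to $A(s)$. Both depend only on the class of $s$. By Step 1, $B_d(s)$ meets $O(s)$.

*Step 3: each connected component of $O(s)$ lies in one class.* The direction space of $A(s)$ is spanned by the differences along $E$-edges in the class of $s$. So it has a basis $u_1,\dots,u_k$ in which each vector lies in some $U_a$, $a\in H$. For $p\in O(s)$ and small $\varepsilon$, the box $p+\sum_i[-\varepsilon,\varepsilon]u_i$ is contained in $W$. Each point of the box is reached from $p$ in $k$ steps of $E$. Thus the classes partition $O(s)$ into open sets.

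*Step 4: definability.* In $\mathsf{NRA}$, we have $x\in A(s)$ iff $x$ is an affine combination of $d+1$ points of $B_d(s)$.

In $\mathsf{LRA}$, write $F^d$ as a finite union of sets $Z_j$, each given by linear equations and strict inequalities. Every nonempty fibre of $Z_j$ is open in a translate of a computable rational subspace $L_j$ that does not depend on $s$. By Step 1, $A(s)=s+L_j$ for any $j$ that maximises $\dim L_j$ among the $Z_j$ with a nonempty fibre over $s$.

In both structures, therefore, $\{(s,x)\mid s\in W,\ x\in O(s)\}$ is effectively definable. Decompose it cylindrically into $N$ cells, with the coordinates of $s$ first. The nonempty fibres of these cells over $s$ are connected and partition $O(s)$. Call two fibres adjacent if one meets the closure of the other. This is a first-order condition on $s$, and the components of $O(s)$ are obtained by following chains of fewer than $N$ adjacencies.

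So $O(s)$ has at most $N$ components, and the relation
$$p\sim q\iff p\text{ and }q\text{ lie in one component of }O(p)$$
is effectively definable. By Step 3 it is contained in $\theta_H$. It is symmetric, since $O(p)$ depends only on the class of $p$. Put
$$T=E\cup\{(s,t)\mid p\sim q\text{ for some }p\in B_d(s),\ q\in B_d(t)\}.$$
Among any $N+1$ points of a class, two have sets $B_d$ that meet the same component. Lemma 4 gives $\theta_H=T^{2N}$. ∎

### 4.3 The Translation and Its Limits

**Definition 5 (Translation).** Let $\mathbf v$ list the variables of the current model, and let $\mathbf n_a$ list those hidden from $a$. When $[\![\phi]\!]$ is tame, let $\Theta_{\phi,H}$ be the formula for $\theta_H$ computed above. The map $\tau(\phi,\cdot)$ fixes first-order formulas, commutes with the connectives, and satisfies
$$\begin{aligned}
\tau(\phi,K_a\alpha)&=\forall\mathbf n_a\cdot(\phi\to\tau(\phi,\alpha)),\\
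\tau(\phi,[\beta]\alpha)&=\tau(\phi,\beta)\to\tau(\phi\wedge\tau(\phi,\beta),\alpha),\\
\tau(\phi,\forall x_G\cdot\alpha)&=\forall x_G\cdot\tau(\phi,\alpha)\qquad(x_G\text{ is added to }\mathbf v),\\
\tau(\phi,C_H\alpha)&=\forall\mathbf v'\cdot\big(\Theta_{\phi,H}(\mathbf v,\mathbf v')\to\tau(\phi,\alpha)[\mathbf v\backslash\mathbf v']\big).
\end{aligned}$$
All clauses except the last come from [3].

**Proposition 3.** *Let $\Gamma$ be tame, $\phi$ a pp-formula over $\Gamma$, and $\alpha$ a $\Gamma$-formula. Then $\tau(\phi,\alpha)$ is defined and computable. For all $s\in[\![\phi]\!]$, we have $([\![\phi]\!],s)\models\alpha$ iff $s\models\tau(\phi,\alpha)$.*

*Proof.* If $\psi$ is pp and $\beta$ is a $\Gamma$-test, then $\tau(\psi,\beta)$ is equivalent to a pp-formula. This follows by induction on $\beta$, using $\tau(\psi,\hat K_a\beta)\equiv\exists\mathbf n_a\cdot(\psi\wedge\tau(\psi,\beta))$.

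Every announcement whose scope contains an occurrence of $C_H$ is a $\Gamma$-test. So the first argument of $\tau$ at that occurrence defines a pp-definable set, which is tame by Lemma 2. Propositions 1 and 2 then apply.

Correctness follows by induction on $\alpha$. Each clause transcribes the corresponding clause of Definition 2. For announcements, the induction hypothesis gives $[\![\phi]\!]_{|\beta}=[\![\phi\wedge\tau(\phi,\beta)]\!]$. ∎

**Proposition 4.** *If $\Gamma$ is not tame, there are a pp-formula $\phi$ and a linear inequality $\pi$ such that the truth of $C_{\{a,b\}}\pi$ at a given rational state of $[\![\phi]\!]$ is undecidable.*

*Proof.* Take a deterministic two-counter machine whose halting problem is undecidable [19]. Its locations are $0,\dots,m$, and $0$ is the halting location.

Over $\mathbb Z$, let $X=\{0,\dots,m\}\times\mathbb N^2$. Over $\mathbb R$, let $X=\{0,\dots,m\}\times[0,1]^2$ and represent a counter value $n$ by $2^{-n}$. Increment then halves a coordinate $x$, decrement doubles it, and the zero and nonzero guards are $x=1$ and $x\le1/2$.

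In both cases the machine gives a partial function $f$ on $X$, undefined at location $0$. Its graph is a finite union of polyhedra, which are bounded in the real case. By Lemma 3, some pp-formula $\phi$ defines
$$\{(\mathbf x,\mathbf y)\mid\mathbf x\in X,\text{ and }\mathbf y=\mathbf x\text{ or }\mathbf y=f(\mathbf x)\}.$$
Let $a$ observe $\mathbf x$ and let $b$ observe $\mathbf y$. Every state satisfies $(\mathbf x,\mathbf x)\approx_a(\mathbf x,\mathbf y)\approx_b(\mathbf y,\mathbf y)$. So two states are $\theta_{\{a,b\}}$-related iff their first components are joined by an undirected path in the graph of $f$.

Since $f$ is a function, the two ends of an edge either both lead to location $0$ or both fail to. Let $\pi$ say that the location of $\mathbf x$ is at least $1$. Then $C_{\{a,b\}}\pi$ holds at $(\mathbf x,\mathbf x)$ iff the machine never reaches location $0$ from $\mathbf x$. ∎

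**Theorem 1 (Main result).** *For a test language $\Gamma$ over $\mathsf{LIA}$, $\mathsf{LRA}$ or $\mathsf{NRA}$, the following are equivalent.*

1. *$\Gamma$ is tame.*
2. *For every pp-formula $\phi$ over $\Gamma$ and every $\Gamma$-formula $\alpha$, the set of states of $[\![\phi]\!]$ satisfying $\alpha$ is definable.*
3. *A defining formula for that set can be computed from $\phi$ and $\alpha$.*
4. *$\mathrm{Ver}(\Gamma)$ is decidable.*

*If these conditions fail, then $\mathrm{Ver}(\Gamma)$ is undecidable for two agents, a fixed precondition, and formulas whose only modality is one common-knowledge operator.*

*Proof.* By Proposition 3, condition 1 implies condition 3. Condition 3 implies condition 2, and it implies condition 4 because the theories are decidable.

Suppose $\Gamma$ is not tame, and take $\phi$ and $\pi$ from Proposition 4. Condition 2 fails, since membership of a rational point in a fixed definable set is decidable. Condition 4 fails on the formulas $(\mathbf v=s)\to C_{\{a,b\}}\pi$, where $s$ ranges over rational states. ∎

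A *comparison* is a linear condition with one of $<,\le,=,\ne,\ge,>$. Example 1 gives the following consequence.

**Corollary 1.** *Let the precondition be a conjunction of comparisons. Consider programs built from linear assignments, $\mathbf{new}$, sequencing, choice, conditionals on a comparison, and tests that are comparisons or formulas $\neg\mathrm{Kv}_a\,e$ with $e$ linear. Every formula of $\mathcal L_{CK}$ whose announcements all come from such programs translates effectively into $\mathcal L_{FO}$.*

*Over $\mathbb Z$, one may add division and remainder by constants, and tests of arbitrary finite relations. Over $\mathbb R$, one may add tests of arbitrary definable convex or open sets.*

*Remark 1.* Each of three natural extensions makes the setting of Corollary 1 undecidable.

*Hidden choice.* A choice between $(x\ge0)?$ and $(y\ge0)?$ that nobody observes has the effect of the test $x\ge0\vee y\ge0$, which is not tame.

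*Announcing knowledge.* Let a third agent $c$ observe $x$ and $y$. Then
$$\mathbf{new}\ z_\emptyset\cdot\big((z\ge x)?;\ (z\ge y)?;\ K_c(z\ge0)?\big)$$
imposes the same disjunction. The model of Proposition 4 can thus be built by a program. Its auxiliary variables are hidden from $a$ and $b$, so they do not affect $C_{\{a,b\}}\pi$.

*Mixing integers and reals.* An integer variable with $0\le b\le1$ supplies the bit needed in the real case of Lemma 3. So Proposition 4 applies to conjunctions of linear inequalities over variables of both sorts.

## 5 Ignorance Loops

An *ignorance loop* has the form
$$\mathbf{while}\ \beta\ \mathbf{do\ skip},\qquad\beta=\bigwedge_{j=1}^m\neg\mathrm{Kv}_{a_j}e_j,$$
where the $e_j$ are linear forms. The guard is evaluated in public, so each round announces $\beta$.

Put $\Delta_j=\{u\in U_{a_j}\mid e_j(u)\ne0\}$. For any set $X$ of states, define
$$X^{(0)}=X,\qquad X^{(n+1)}=\{s\in X\mid\text{for each }j\text{ there is }t\in X^{(n)}\text{ with }t-s\in\Delta_j\}.$$
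These sets decrease, so $W^{(n)}$ is the model after $n$ announcements. The loop *terminates at* $s\in W$ if $s\notin\bigcap_nW^{(n)}$. Membership of $s$ in $X^{(n)}$ is witnessed by a finite tree of points of $X$, rooted at $s$, whose edges have differences in the sets $\Delta_j$.

**Proposition 5.** *If $W\subseteq\mathbb R^d$ is tame, then $\bigcap_nW^{(n)}=W^{(d+1)}$.*

*Proof.* For tame $X$ and $s\in X$, let $X_s=\{\lambda(t-s)\mid\lambda>0,\ t\in X\}$. By tameness, $u\in X_s$ iff $s+\varepsilon u\in X$ for all small $\varepsilon>0$. So finitely many points of $X_s$ can be scaled into $X-s$ together. It follows that $X_s$ is a tame cone. Since the $\Delta_j$ are closed under positive scaling, it also follows that
$$s\in X^{(n)}\iff0\in(X_s)^{(n)}.\tag{3}$$

We prove the following by induction on $k$. *If a tame cone $Y$ is invariant under translation by a subspace $L$ of codimension $k$, and $0\in Y^{(k+1)}$, then $0\in Y^{(n)}$ for all $n$.*

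Choose witnesses $t_j\in Y^{(k)}\cap\Delta_j$. If $t_j\notin L$, the tame cone $Y_{t_j}$ is invariant under $L+\mathbb Rt_j$, because
$$t_j+\varepsilon(y+\mu t_j)=(1+\varepsilon\mu)\Big(t_j+\tfrac{\varepsilon}{1+\varepsilon\mu}\,y\Big).$$
This subspace has codimension $k-1$. By (3) and the induction hypothesis, $t_j\in Y^{(n)}$ for all $n$. If instead $t_j\in L$, as always happens when $k=0$, then $t_j\in Y^{(n)}$ whenever $0\in Y^{(n)}$. Thus $0\in Y^{(n)}$ implies $0\in Y^{(n+1)}$, which completes the induction.

Apply this to $Y=W_s$ and $L=\{0\}$, and use (3). ∎

So on a tame real model the loop can be replaced by a finite unrolling. Over $\mathbb Z$ the number of rounds can be unbounded (Section 6.2), and tameness is no longer enough.

Call $R\subseteq\mathbb Z^d$ *polyhedral* if it is a projection of a polyhedron in some $\mathbb Z^{d'}$. Polyhedral sets are closed under pp-definitions. Finite sets are polyhedral: a point of $\{f_1,\dots,f_k\}$ is $\sum b_if_i$ with $b_i\ge0$ and $\sum b_i=1$.

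We use the following theorem of Abdulla et al. [1]. Consider a parity game on a vector addition system with states, in which only one player changes the counters. Her winning set is upward closed in the counters, and its finitely many minimal elements are computable.

**Proposition 6.** *If $W\subseteq\mathbb Z^d$ is polyhedral, then $\bigcap_nW^{(n)}$ is effectively definable.*

*Proof.* A polyhedron projecting onto $W$ can be found by enumeration. Treat its extra coordinates as variables that nobody observes. By induction on $n$, its $n$-th iterate is the preimage of $W^{(n)}$. So we may assume $W=\{x\mid\ell_i(x)\ge c_i,\ 1\le i\le r\}$. For $I\subseteq\{1,\dots,r\}$, let $W_I$ be defined by the inequalities with index in $I$.

Given $I$ and $j$, consider the vectors $u\in U_{a_j}$ with $\ell_i(u)\ge0$ for all $i\in I$. Let $J=J(I,j)$ be the set of $i\in I$ such that $\ell_i$ vanishes on all these vectors. This set is computable. By taking a sum, we obtain $u^*\in U_{a_j}$ with $\ell_i(u^*)=0$ on $J$ and $\ell_i(u^*)>0$ on $I\setminus J$. For $s\in W_I$ we claim that
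$$s\in W_I^{(n+1)}\iff\text{for each }j\text{ there is }t\in W_{J(I,j)}^{(n)}\text{ with }t-s\in\Delta_j.\tag{4}$$
The forward direction holds because $W_I\subseteq W_J$. For the converse, translate the finite witness tree of $t$ by $Nu^*$. For large $N$ the translated tree lies in $W_I$, and $t+Nu^*-s\in\Delta_j$.

Now consider a game with positions $(I,s)$, where $s\in W_I$. Spoiler chooses $j$. Survivor must move to a position $(J(I,j),t)$ with $t-s\in\Delta_j$. By (4), $s\in W^{(n)}$ iff Survivor can last $n$ rounds from $(\{1,\dots,r\},s)$. A position matters only through $I$ and its *slack vector* $(\ell_i(s)-c_i)_{i\in I}\in\mathbb N^I$.

Only finitely many slack vectors can result from one move. Otherwise Dickson's lemma gives two choices $t,t'$ whose slack vectors on $J$ are distinct, with that of $t'$ dominating that of $t$. For large $N$, the vector $t'-t+Nu^*\in U_{a_j}$ is then nonnegative on $I$ and positive somewhere on $J$. This contradicts the definition of $J$. The game is thus finitely branching, so Survivor can last forever iff she can last $n$ rounds for every $n$.

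Store $I$ in the control state and the slacks in counters, freezing a counter once its index is dropped. Split $\Delta_j$ according to the signs of the $\ell_i$, and write each part as a finite union of linear sets. Within one such set, each $\ell_i$ is either nonnegative or nonpositive on the base and all the periods.

Survivor makes a move by choosing a linear set, adding its base, and then adding periods one at a time. Each counter changes monotonically during the move. So the counters stay nonnegative exactly when the completed move is legal. Give Survivor idle transitions to avoid deadlock, and require by a Büchi condition that control returns to Spoiler infinitely often.

The theorem of [1] computes the minimal winning slack vectors. A state lies in $\bigcap_nW^{(n)}$ iff its slack vector dominates one of them. ∎

**Lemma 5.** *If a test language over $\mathbb Z$ contains a relation $R$ that is not polyhedral, then $z\ne0$ is pp-definable over it.*

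*Proof.* By Lemma 3 we may assume that $R$ is tame. Let $M$ be its modulus, and write $R$ as a finite union of linear sets.

Suppose every period had a positive multiple $v'$ with $R+v'\subseteq R$. Then $R$ would be the sum of a finite set and the monoid generated by these multiples, and so it would be polyhedral. Hence some period has no such multiple. Let $v$ be $M$ times that period.

The definable set $\{(x,n)\mid n\ge1,\ x\notin R,\ x-nv\in R\}$ has unbounded last coordinate. So it contains a ray $(x,n_0)+\mathbb N(w,k)$ with $k\ge1$. Put
$$S=\{z\in\mathbb Z\mid x+mw+zv\in R\text{ for some }m\ge0\}.$$
This set is pp-definable, and it is tame by Lemma 2. It omits $0$ and contains the ray $-n_0-\mathbb Nk$. It also contains all large integers, by Lemma 1(c) applied to $x-n_0v\in R$.

Let $M'$ be a modulus for $S$. Apply Lemma 1(c) to $S$, with direction $-k$, starting from a large multiple of $kM'$. We find that $S$ contains every multiple of $kM'$ of large absolute value. For a large enough multiple $N$ of $kM'$, therefore, $z\ne0$ iff $Nz\in S$. ∎

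**Proposition 7.** *Suppose that the domain is $\mathbb Z$ and $z\ne0$ is pp-definable over $\Gamma$, or that the domain is $\mathbb R$ and $\Gamma$ is not tame. With the agents part of the input, it is undecidable whether an ignorance loop terminates at a given rational state of a pp-defined model.*

*Proof. Case $\mathbb Z$.* Consider finite systems of Horn rules over positions $z\in\mathbb Z^2$, of the form
$$p_1(z+u_1)\wedge\dots\wedge p_k(z+u_k)\to p_0(z+u_0),$$
where $k\ge1$ and the predicates $p_0,\dots,p_k$ are distinct. The facts are $\mathit{hor}(x,0)$ and $\mathit{ver}(0,y)$ for all $x,y$.

Derivability of $\mathit{halt}(0,0)$ is undecidable. Indeed, the conjunction of $\mathit{hor}$ and $\mathit{ver}$ marks the origin. From there, rules write the initial tape of a Turing machine on row $0$, compute each row from the previous one, and spread $\mathit{halt}$ in all directions if a halting state appears. Copying rules $p(z)\to p'(z)$ keep the predicates within each rule distinct.

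Add a predicate $\bot$ that occurs in no rule or fact. For each atom $p(z)$ that is not a fact, create two *twin* states $(p,0,z)$ and $(p,1,z)$. Code the *label* $(p,b)$ by an integer $q$ with $0\le q<Q$. There are two kinds of agent.

- Agent $a_0$ observes $(p,z)$.
- Each rule has its own agent. Call the label $(p_0,0)$, and both labels of each premise, *active* for that rule. At a state $(p_i,b,z)$ with an active label, the agent observes $(1,z-u_i)$. At every other state it observes $(0,z)$.

We store the observations in additional variables. Each is a function of $q$, or a coordinate of $z$ minus a function of $q$. These constraints are polyhedral, because $q$ has finite range. Facts are excluded by disequalities, since $(q,y)\ne(q_0,0)$ iff $Qy+q\ne q_0$. So the model is pp-definable. The loop announces that no agent knows $q$.

The states of every derivable atom are eventually absent, by induction on the derivation. Once all states of the premises of a rule instance are absent, the state $(p_0,0,z+u_0)$, if still present, is alone in its class for that rule's agent. It is removed, and then $a_0$ removes its twin.

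Conversely, let $Y$ be the set of states with underivable atoms. For each $s\in Y$ and each agent, $Y$ contains an indistinguishable state with a different label:

- for $a_0$, or when $s$ has the label of a premise of the agent's rule, take the twin of $s$;
- when the label of $s$ is not active, take one of the two $\bot$-states at the same position;
- when $s$ has the active label $(p_0,0)$, some premise of that rule instance is underivable, so take one of its states.

Thus no state of $Y$ is ever removed. The loop terminates at a state of $\mathit{halt}(0,0)$ iff that atom is derivable.

*Case $\mathbb R$.* The map $g(x)=\min(2x,(x+1)/2)$ is a piecewise linear bijection of $[0,1]$. The orbit of $1/2$ is $\dots,1/8,1/4,1/2,3/4,7/8,\dots$. Repeat the construction with positions in $[0,1]^2$. Replace integer shifts by powers of $g$, and "$y\ne0$" by "$y\le1/4$ or $y\ge3/4$", and likewise for $x$.

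The model is a finite union of bounded polyhedra, so it is pp-definable by Lemma 3. The states with both position coordinates on the orbit are closed under every $\approx_a$, and they form a copy of the integer model. ∎

Propositions 5–7 and Lemmas 2 and 5 give the second classification.

**Theorem 2.** *Let $\Gamma$ be a test language. Consider the problem whether an ignorance loop, with any number of agents, terminates at a given state with scalar coordinates of a model defined by a pp-formula over $\Gamma$.*

1. *Over $\mathsf{LRA}$ and $\mathsf{NRA}$, the problem is decidable iff $\Gamma$ is tame.*
2. *Over $\mathsf{LIA}$, it is decidable iff every relation of $\Gamma$ is polyhedral.*

*In the decidable cases, the set of terminating states is effectively definable.*

## 6 Case Studies

### 6.1 Case Study 1: A Message with Uncertain Delay

**Problem Description.** This is a variant of an example of Halpern and Moses [13]. Alice sends a message at an integer time $x\ge0$. Bob receives it at time $y$, after a delay of $0$ or $2$. Each sees only their own time. It is then announced that $x\ne5$. When is $x\ge7$ common knowledge?

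**Encoding.** The precondition is $x_a\ge0\wedge\exists k\,(0\le k\le1\wedge y_b=x_a+2k)$, and the specification is $\square_{(x\ne5)?}\,C_{\{a,b\}}(x\ge7)$. All the relations involved are tame.

**Results.** After the announcement there are three classes: even $x$, $x\in\{1,3\}$, and odd $x\ge7$. The two infinite classes are traversed by repeating the pattern $(0,0),(0,2),(2,2)$. So common knowledge holds exactly when $x$ is odd and at least $7$.

Each finite level of "everyone knows" holds for all sufficiently large $x$, including even $x$. Unfolding the fixed point would therefore never produce this answer.

### 6.2 Case Study 2: Number Puzzles

**Problem Description.** In the consecutive numbers puzzle [16], two agents each see one of two consecutive natural numbers. In the puzzle of Conway, Paterson and Moscow [7], each agent sees everyone's natural number except their own, and a blackboard lists candidates for the sum. In both, the agents repeatedly announce that they do not know the number they cannot see.

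**Encoding.** The first model is $x_a,y_b\ge0\wedge y-x\in\{-1,1\}$. For the second, fix a finite set $B\subseteq\mathbb Z$ and let the blackboard be $t+B$, where $t$ is an unbounded public variable. The model is $\bigwedge_ix_i\ge0\wedge\sum_ix_i-t\in B$. Both models are polyhedral.

**Results.** In the first puzzle, the state $(x,y)$ is removed in round $\max(x,y)$, so no fixed unrolling proves termination. Proposition 6 applies nonetheless. For the second puzzle, it computes a single Presburger formula that describes the terminating states for all $t$.

## 7 Related Work

**SMT-Based Verification of Epistemic Properties.** The programs, the observability semantics and the translation without common knowledge come from [3], which builds on [12]. Those translations work over arbitrary domains. We specialise to arithmetic in order to classify the fixed-point constructs. Remark 1 shows that the difference between public choice in [3] and hidden choice in [12] changes decidability once common knowledge is added.

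**Common Knowledge and Iterated Announcements.** Van der Meyden [17] proved undecidability for common knowledge with perfect recall in finite environments. There the cause is unbounded time, whereas here it is unbounded data. Miller and Moss [18] proved satisfiability undecidable for iterated announcements. Stan and Lin [20] apply regular model checking to announcements in parameterised systems.

**Counter Systems.** Eilenberg and Schützenberger [9] showed that congruences of finitely generated commutative monoids are semilinear. Leroux and Sutre [15] showed that acceleration, meaning the repetition of fixed patterns, computes reachability in reversible vector addition systems. These are the closest predecessors of Proposition 1, and they essentially cover the case of polyhedra. They rely on monotonicity, which disequalities destroy. Proposition 1 covers all tame sets, and Theorem 1 shows that no further relation can be added. Disequality tests in directed systems with one counter are studied in [6].

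Proposition 6 is a reduction to [1]. Discarding counters that can be made arbitrarily large is a familiar device, used for games in [5].

**Constraint Languages.** Bodirsky, Jonsson and von Oertzen [4] study the complexity of constraint satisfaction for expansions of linear programming. We follow them in working with pp-definitions and in restricting an offending relation to a segment. Their dividing condition, essential convexity, differs from ours: $x<0\vee x>1$ is tame but not essentially convex.

The encoding of disjunctions by bits is standard in integer programming. The simulation of machines by piecewise linear maps is also standard [14]. Definability of connected components, used in Step 4 of Proposition 2, is well known in constraint databases [10].

## 8 Conclusions

For test languages that contain the linear inequalities, we determined exactly when the first-order method of [3] extends to common knowledge over three arithmetic theories. It does so for tame languages, which include linear programs with public branching on comparisons and announcements of ignorance. For every other such language, verification is undecidable. Termination of ignorance loops has the same boundary over the reals and a strictly smaller decidable region over the integers.

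Three questions remain open: the complexity of the translations, the classification of test languages that lack addition, and the verification of general postconditions of integer ignorance loops.
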